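# How Much of Its Past Must a Hybrid Knowledge Base Keep? Condensing Ground Updates under Role-Free TBoxes

Claude

*Autonomous unpublished manuscript*

## Abstract

The update operator of Slota and Leite for hybrid knowledge bases passes the conclusions of rules through every ABox update received so far. We ask whether this sequence can be replaced by a shorter one, possibly using auxiliary atoms, that gives every program the same models on the original atoms.

We answer the question for ground Boolean ABoxes and any fixed, satisfiable, role-free TBox. If the satisfiable concept names of the TBox can all hold of one individual, then every sequence can be replaced by four updates of polynomial total size, and three do not always suffice. For every other such TBox and every $k$, some sequence of length $k$ cannot be shortened by even one update. The least number of atoms on which this happens is $\Theta(\log\log k)$.

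## 1 Introduction

This paper determines how many updates a hybrid knowledge base needs in order to represent its past.

Slota and Leite (2010) gave a semantics to a logic program that is updated by a sequence of ABoxes under a static TBox. Whenever a rule fires, its head is added to the *initial* state, and the whole sequence is replayed with the minimal change operator of Winslett (1990). Rule bodies are then evaluated on the outcome. The sequence, which we call the *history*, therefore cannot be replaced by its classical result.

**Example 1.1 (The history matters).** Take the empty TBox and the histories $(q,\ p\equiv q,\ p)$ and $(p)$. With the empty program, both yield exactly the models of $p$. With the single fact $p$, the first history entails $q$ and the second does not.

It is natural to try to replace a long history by a short one that no program can tell apart from it. We allow the replacement to use auxiliary atoms. We consider role-free TBoxes and ABoxes that are Boolean combinations of ground atoms, which corresponds to the finite propositional setting in which Slota and Leite examine update postulates.

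Related questions have been studied in three areas. For rule updates, Slota and Leite (2013) condense a sequence of programs into one program of a richer class. For classical belief change, Cadoli et al. (1999) and Liberatore and Schaerf (2004) study the space needed to represent a changed knowledge base. There, the object to be preserved is one set of models, whereas we must preserve the outcome for every set of facts that rules might derive. For iterated revision, Liberatore (2023, 2024) compares histories with other representations and characterises when a lexicographic revision is redundant. We know of no earlier bound on the number of Winslett updates needed to replace a history.

The answer depends on one property of the TBox: whether it has a *greatest type*, that is, whether its satisfiable concept names can all hold of one individual. In the setting above we prove the following.

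- With a greatest type, every history condenses to four updates of polynomial size, and four is optimal.
- Without one, there are histories of every length that cannot be shortened, whatever the number of auxiliary atoms and the size of the new ABoxes. A single axiom $A\sqcap B\sqsubseteq\bot$ is enough. So is $\mathit{NegA}\equiv\lnot A$, which Slota and Leite use to obtain closed world reasoning.
- These irreducible histories can be doubly exponentially long in the number of atoms, and there is a doubly exponential upper bound.
- Two programs are interchangeable under all TBoxes and histories exactly when they coincide after inapplicable and subsumed rules are deleted.

Section 2 fixes the setting. Section 3 defines condensation and presents the four-update result. Section 4 contains the lower bounds, the dichotomy and the application to program equivalence. Section 5 lists open problems, and the proofs are in the appendices.

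## 2 Preliminaries

### 2.1 Description Logics

We assume infinitely many constants and concept names. Throughout, $\mathcal T$ is a fixed, finite, satisfiable set of inclusions between Boolean combinations of concept names, and $\Sigma$ is the set of names occurring in it. A *type* is a subset of $\Sigma$ that satisfies the inclusions. A *greatest type* is one that includes all others. An *ABox* is a Boolean combination of ground atoms. An atom is *free* if its predicate is not in $\Sigma$.

A *vocabulary* is a finite set $V$ of ground atoms such that, whenever $A(a)\in V$ for some $A\in\Sigma$, we have $B(a)\in V$ for all $B\in\Sigma$. A *world* on $V$ is a subset of $V$ that assigns a type to each such constant $a$. The set of worlds is $W_V$. If $\mathcal T$ has a greatest type, then $W_V$ has a greatest element $I^\top$. We write $M|_V=\{I\cap V\mid I\in M\}$.

Since $\mathcal T$ has no roles, it does not connect atoms in $V$ with atoms outside $V$, and updates over $V$ leave the latter unchanged. We may therefore work with worlds in place of Herbrand interpretations.

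### 2.2 Classical Updates

The *interval* $[I,J]$ consists of the sets $K$ with $I\cap J\subseteq K\subseteq I\cup J$. These are said to lie *between* $I$ and $J$. Winslett's operator sends $I$ to the closest members of a set $X$:
$$\mathsf{inc}(X,I)=\{J\in X\mid X\cap[I,J]=\{J\}\}.$$
If $I\in X$, then $\mathsf{inc}(X,I)=\{I\}$. By finiteness,
$$\text{for every }K\in X,\text{ some member of }\mathsf{inc}(X,I)\text{ lies in }[I,K].\tag{1}$$

**Definition 2.1 (History).** A *history* over $V$ is a finite sequence of ABoxes with atoms in $V$. We identify it with the sequence $h=(X_1,\dots,X_k)$ of its *layers*, where $X_s$ is the set of worlds satisfying the $s$-th ABox. A *run* is a sequence of worlds $I_0,\dots,I_k$ with $I_s\in\mathsf{inc}(X_s,I_{s-1})$. The set of last members of runs starting at $I$ is $R_h(I)$. For $S\subseteq V$, put
$$F_h(S)=\bigcup\{R_h(I)\mid S\subseteq I\in W_V\}.$$

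Every subset of $W_V$ is the layer of some ABox. The set $F_h(S)$ is the restriction to $V$ of what Slota and Leite denote by $\mathsf{mod}(S\oplus^{\mathcal T}h)$.

### 2.3 The Hybrid Update Operator

A *program* over $V$ is a finite set of ground normal rules with atoms in $V$. An atom is *known* in $M\subseteq 2^V$ if it belongs to every member of $M$. The *reduct* $P^M$ is obtained by deleting each rule that has a known atom in its negative body, and then dropping the remaining negative bodies.

**Definition 2.2 (Model; Slota and Leite 2010).** For a definite program $P$, let $T_{P\oplus h}(M)=F_h(S)$, where $S$ is the set of heads of the rules whose body atoms are all known in $M$. The iterates of this operator from $2^V$ decrease to a *limit*. For an arbitrary program $P$, a nonempty $M$ is a *minimal change dynamic stable model* of $P\oplus h$, briefly a *model*, if it is the limit for $P^M$ and $h$.

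## 3 Condensing a History

We first say what it means for one history to stand in for another.

**Definition 3.1 (Simulation).** Let $h$ be a history over $V$. A history $g$ over a vocabulary $V'\supseteq V$ *simulates* $h$ if, for every program $P$ over $V$, the models of $P\oplus h$ are exactly the restrictions to $V$ of the models of $P\oplus g$. We call $h$ *irreducible* if no shorter history simulates it.

Simulation can be tested on sets of facts, and it survives further updates.

**Proposition 3.2 (Facts suffice).** A history $g$ simulates $h$ if and only if $F_g(S)|_V=F_h(S)$ for all $S\subseteq V$. In that case the concatenation $gf$ simulates $hf$ for every history $f$ over $V$. In particular, prefixes of irreducible histories are irreducible.

*Proof.* See Appendix A.

When there is a greatest type, four updates can produce any prescribed behaviour.

**Theorem 3.3 (Four updates are universal).** Suppose that $\mathcal T$ has a greatest type, and let $G$ assign a nonempty set $G(I)\subseteq W_V$ to every $I\in W_V$. There is a history $g$ of length four, over $V$ and additional free atoms, such that for all $S\subseteq V$,
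$$F_g(S)|_V=\bigcup\{G(I)\mid S\subseteq I\in W_V\}.$$
It can be constructed in polynomial time from $V$, a member of $G(I^\top)$, and a propositional formula $\theta$ such that $J\in G(I)\iff\exists z\,\forall w\,\theta(I,J,z,w)$ for all $I,J\in W_V$.

*Proof.* See Appendix B.

The four updates clear the auxiliary atoms, copy the world into them, overwrite the world, and write the result. Copying by minimal change can fail, and failed runs must still end somewhere. We send them to a member of $G(I^\top)$. No program notices this, because no satisfiable set of facts excludes $I^\top$.

**Corollary 3.4 (Condensation).** If $\mathcal T$ has a greatest type, then every history $h$ over $V$ is simulated by one of length at most four and of size polynomial in $|V|$ and the size of $h$. It can be computed in polynomial time with an NP oracle.

*Proof.* See Appendix B.

This covers the empty TBox and every set of inclusions $A_1\sqcap\dots\sqcap A_m\sqsubseteq B_1\sqcup\dots\sqcup B_n$ between concept names with $n\ge1$.

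## 4 Properties and Relations

We now show that neither the number four nor the assumption on the TBox can be improved.

**Proposition 4.1 (Three updates do not suffice).** If $\mathcal T$ has a greatest type, then there is an irreducible history of length four.

*Proof.* See Appendix B.

The other lower bound rests on a fact about Winslett's operator alone. A *cube history* is a sequence of nonempty subsets of $\{0,1\}^n$, with runs defined as before. A cube history $g$ *refines* $h$ if $R_g(v)\subseteq R_h(v)$ for every vertex $v$.

**Theorem 4.2 (Doubly exponential histories).** For every $d\ge1$ there is a cube history in dimension $4d+289$ all of whose refinements have length greater than $2^{2^d-2}$.

*Proof.* See Appendix C.

The history runs a counter with $2^d$ levels, each moving twice as often as the one above it. This recursion is familiar from the Towers of Hanoi and from exponentially long plans (Jonsson and Bäckström 1998). Here, however, there is no fixed repertoire of actions: a refinement may use arbitrary layers. The preconditions of the moves must therefore be enforced by the geometry of the cube.

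Two distinct maximal types allow facts to specify any vertex of a cube exactly. Forgetting the auxiliary atoms then turns a simulation into a refinement, which leads to our main result.

**Theorem 4.3 (Dichotomy).** Let $\mathcal T$ be a finite, satisfiable, role-free TBox, and consider histories of ground Boolean ABoxes.

1. If $\mathcal T$ has a greatest type, then an irreducible history of length $k$ exists if and only if $k\le4$.
2. Otherwise, an irreducible history of length $k$ exists for every $k$. The least size of a vocabulary admitting one is $\Theta(\log\log k)$, with constants depending on $\mathcal T$.

*Proof.* See Appendix D.

### Relation to Katsuno and Mendelzon's postulates

The fourth postulate of Katsuno and Mendelzon (1991) requires equivalent knowledge bases to behave alike under updates. Slota and Leite (2010) show that strong equivalence of programs does not guarantee this, and they leave open whether another notion does. For sequences of updates, Theorem 3.3 identifies the coarsest such notion.

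Treat rule bodies as sets of literals. The *core* of a program is obtained by deleting every rule whose positive and negative bodies share an atom, and then every rule whose body properly includes that of another rule with the same head.

**Proposition 4.4 (Interchangeable programs).** Programs with the same core have the same models under every history. Programs with different cores have different models under some history of length four over the empty TBox.

*Proof.* See Appendix B.

For definite programs, having the same core is the subsumption equivalence that Maher (1988) related to equality of immediate consequence operators. Tautological rules cannot always be discarded: under the first history of Example 1.1, the program $\{p\leftarrow p\}$ entails $q$, while the empty program does not.

## 5 Conclusion and Future Work

For ground Boolean updates under a role-free TBox, there are exactly two possibilities. Either four updates can represent any past, or there are arbitrarily long histories that cannot be shortened at all. One disjointness axiom separates the two cases.

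Our proofs do not cover TBoxes with roles or assertions with quantifiers. An update may then affect infinitely many atoms, and property (1) is no longer automatic. We also leave open whether the NP oracle in Corollary 3.4 can be avoided, and how hard it is to recognise irreducible histories.

## Appendix A Properties of Simulation

*Proof of Proposition 3.2.* The program consisting of the facts $S$ has the single model $F_h(S)$ if this set is nonempty, and no model otherwise. The same holds for $g$, so the condition is necessary.

Conversely, assume the condition. For a definite program over $V$, induction shows that the iterates for $g$ restrict to the iterates for $h$. Hence so does the limit. Moreover, a reduct of a program over $V$ depends only on the restriction to $V$. Thus every model of $P\oplus g$ restricts to a model of $P\oplus h$. If $M$ is a model of $P\oplus h$, then the limit $M'$ for $P^M$ and $g$ restricts to $M$. So $P^{M'}=P^M$, and $M'$ is a model of $P\oplus g$.

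A history $f$ over $V$ acts only on the $V$-part of a world. Therefore
$$F_{gf}(S)|_V=\bigcup\{R_f(J)\mid J\in F_g(S)|_V\}=F_{hf}(S).$$
Shortening a prefix would thus shorten the whole history. ∎

## Appendix B Properties of Four Updates

A *register* represents a tuple of bits by one pair of fresh free atoms per bit. It *holds a value* if exactly one atom of each pair is true, and it is *saturated* if all its atoms are true. Distinct values are incomparable under inclusion, and each is properly included in the saturated state. The use of such pairs and of saturation to express $\exists\forall$ conditions by minimality follows Eiter and Gottlob (1992, 1995).

*Proof of Theorem 3.3.* A formula $\theta$ always exists, and we may assume that $w$ has at least one bit. Fix $J_0\in G(I^\top)$. Introduce a free atom $b$, registers $\mathsf{Copy}$, $\mathsf{In}$ and $\mathsf{Out}$ for subsets of $V$, a register $\mathsf{Guess}$ for $z$, and a register $\mathsf{Test}$ for $w$. The four ABoxes state the following.

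1. All auxiliary atoms are false.
2. $\mathsf{Copy}$ holds a value, and $b$ is true exactly when this value equals the $V$-part of the world.
3. The $V$-part is $J_0$.
4. $\mathsf{In}$, $\mathsf{Out}$ and $\mathsf{Guess}$ hold values $I'$, $J$ and $z$, and one of the following applies.
   - *Accept:* $\mathsf{Test}$ is saturated, $b$ is true, $\mathsf{Copy}$ holds $I'$, and the $V$-part is $J$.
   - *Reject:* $\mathsf{Test}$ holds a value $w$, the $V$-part is $J_0$, and the conjunction "$b$ is true, $\mathsf{Copy}$ holds $I'$, and $\theta(I',J,z,w)$" is false.

These formulas can be written down in polynomial time. Consider the runs from a world with $V$-part $I$. The first update only clears the auxiliary atoms.

The second update can produce the world with $V$-part $I$, with $\mathsf{Copy}$ holding $I$, and with $b$ true. Indeed, any world of the layer that is at least as close has the same $V$-part and the same copy, so it also makes $b$ true. The update cannot produce a world with $b$ true and a copy $K\ne I$: keeping the $V$-part $I$, writing $K$ and leaving $b$ false is strictly closer. So $b$ can become true, and when it does the copy is correct.

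The third update changes only the $V$-part. Let $L$ be the resulting world. We claim that an accepting world with values $I',J,z$ is closest to $L$ if and only if
$$b\text{ is true in }L,\qquad \mathsf{Copy}\text{ holds }I'\text{ in }L,\qquad\text{and}\qquad\forall w\,\theta(I',J,z,w).\tag{2}$$
If (2) fails, write $I',J,z$ and a suitable $w$ into the four empty registers of $L$, changing nothing else. This gives a strictly closer rejecting world. If (2) holds, the accepting world agrees with $L$ on $b$ and $\mathsf{Copy}$. Any world of the layer between the two does so as well, and has the same values $I',J,z$. It cannot be rejecting, so it is the accepting world itself.

Consequently, the $V$-parts of the results include $G(I)$ and are contained in $G(I)\cup\{J_0\}$. If some world includes $S$, then $I^\top$ does, so $J_0$ already belongs to the required union. If no world includes $S$, both sides are empty. ∎

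*Proof of Corollary 3.4.* Let $h=(X_1,\dots,X_k)$ with $k>4$. If a layer is empty, one unsatisfiable ABox simulates $h$. Otherwise apply Theorem 3.3 to $G=R_h$, and then Proposition 3.2.

To obtain $\theta$, put $I_0=I$, $I_k=J$, $z=(I_1,\dots,I_{k-1})$ and $w=(K_1,\dots,K_k)$. Take the polynomial-size formula
$$\bigwedge_{s=1}^k\Big(I_s\in X_s\ \land\ \big(K_s\in X_s\cap[I_{s-1},I_s]\Rightarrow K_s=I_s\big)\Big).$$
To obtain a member of $R_h(I^\top)$, process the layers in order. For each layer, fix the atoms one at a time, retaining the old value whenever the layer contains a world compatible with this and the earlier choices. The set of changed atoms is then minimal. This takes $k|V|$ satisfiability tests. ∎

*Proof of Proposition 4.1.* Let $p$ be a free atom. Apply Theorem 3.3 to the vocabulary $\{p\}$, with $G(\{p\})=\{\emptyset\}$ and $G(\emptyset)=\{\emptyset,\{p\}\}$. Suppose that $g=(X_1,\dots,X_k)$ simulates the resulting history and $k\le3$. Then $p$ is false throughout $F_g(\{p\})$ but true in some member of $F_g(\emptyset)$.

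If every layer contained a world with $p$, then by (1) some run would keep $p$ true. So $p$ is false throughout some layer $X_j$. This is not the last layer, whence $j\le2$.

The set $\mathsf{inc}(X_j,I)$ depends only on $I\setminus\{p\}$. Moreover, every value of $I_{j-1}\setminus\{p\}$ that occurs on some run also occurs on a run starting with $p$ true. For $j=1$ this holds because $p$ is free. For $j=2$, start at $I_1\cup\{p\}$ and apply (1) with $K=I_1$. Hence $F_g(\{p\})=F_g(\emptyset)$, a contradiction. ∎

*Proof of Proposition 4.4.* Let $E$ be the set of atoms of the programs $P$ and $Q$. For $K\subseteq L\subseteq E$, let $D_P(K,L)$ be the set of heads of the rules of $P$ whose positive body is included in $K$ and whose negative body is disjoint from $L$.

Passing to the core does not change $D_P$. Conversely, a body with disjoint parts $B^+$ and $B^-$ includes the body of a rule with head $a$ exactly when $a\in D_P(B^+,E\setminus B^-)$. The core lists the minimal such bodies. So the cores are equal if and only if $D_P=D_Q$.

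Suppose that $D_P=D_Q$ and $M$ is a model of $P\oplus h$. Every iterate for $P^M$ includes $M$, so the atoms known in it are known in $M$. By induction, the iterates for $P^M$ and $Q^M$ coincide, and $M$ is a model of $Q\oplus h$. The converse is symmetric.

Now suppose that $a\in D_P(K,L)\setminus D_Q(K,L)$. Take the empty TBox and a new atom $e$, and put $V=E\cup\{e\}$ and $L'=L\cup\{e\}$. Let $G(I)=\{L'\}$ if $a\in I$, and $G(I)=\{K\}$ otherwise. Theorem 3.3 gives a history $g$ such that $F_g(S)|_V$ is $\{L'\}$ if $a\in S$, and $\{K,L'\}$ otherwise.

Form both reducts with $L$ as the set of known atoms of $E$. For $P$, the atoms of $K$ are known after one step, so $a$ is derived. The limit $M$ restricts to $\{L'\}$ and is therefore a model of $P\oplus g$. For $Q$, the atom $a$ is never derived, and the limit restricts to $\{K,L'\}$. So $M$ is not a model of $Q\oplus g$. ∎

## Appendix C A Counter in the Boolean Cube

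This appendix proves Theorem 4.2. Fix $d\ge1$ and put $\ell=2^d-1$.

### C.1 Positions and Links

A *position* is a pair $x=(i,u)$ with *level* $0\le i\le\ell$ and *index* $u\in\mathbb Z_{16}$. Write $x^\pm=(i,u\pm4)$. A *track* consists of the four positions of one level whose indices agree modulo 4. Its *initial position* is the one with index in $\{0,1,2,3\}$. Note that $\lfloor u/2\rfloor$ is well defined modulo 8.

A *link* is a pair $(x,y)$ of a *source* and a *target*. The links with source $(i,u)$ are:

- an *order link* to $(i,u+5)$;
- if $i>0$, *upward links* to the two positions $(i-1,t)$ with $t\equiv\lfloor u/2\rfloor-1\pmod 8$;
- if $i<\ell$, *downward links* to $(i+1,2u)$ and $(i+1,2u+1)$.

The two ends of a link lie on different tracks. We will arrange that a run can leave the source of a link only when the target is absent from the layer.

Encode each position by $d+72$ bits:

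- $d$ bits give its level in a Gray code, so that consecutive levels differ in exactly one bit;
- 8 *track bits*, one for each pair of a level parity and an index modulo 4, indicate which pair applies;
- 64 bits indicate membership in the sets $H_{j,u}$ for $j\in\mathbb Z_4$ and $u\in\mathbb Z_{16}$.

With $t=\lfloor u/2\rfloor-1$, the set $H_{j,u}$ is defined by the following table.

| Level modulo 4 | Indices belonging to $H_{j,u}$ |
|---|---|
| $j+1$ | none |
| $j$ | $u$ |
| $j-1$ | those congruent to $t$ modulo 8 |
| $j-2$ | those congruent to $\lfloor t/2\rfloor-1$ modulo 4 |

Distinct positions have distinct codes, and we identify a position with its code. The *span* of a link $(x,y)$ is the interval $[x^-,y]$ if the link is upward, and $[x,y]$ otherwise.

**Lemma C.1.** The positions in the span of $(x,y)$ are exactly $x^-,x,y$ if the link is upward, and exactly $x,y$ otherwise. The span of no other link contains both $x$ and $y$.

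*Proof.* We first show that $x\in[x^-,y]$ for an upward link. A bit distinguishing $x$ from $x^-$ belongs to a set $H=H_{j,u}$, and their level $i$ is then congruent to $j$ or $j-1$. At such a level, $(i,v)\in H$ has two consequences by the table:

- both upward targets of $(i,v)$ are in $H$;
- all members of $H$ at level $i-1$ have index congruent to $\lfloor v/2\rfloor-1$ modulo 4.

Hence $x\in H$ implies $y\in H$. If instead $x^-=(i,v)\in H$, then the index of $y$ is congruent to $\lfloor v/2\rfloor+1$, so $y\notin H$. In both cases $x$ agrees with $y$ on this bit.

Next, let $z=(i,v)$ be a position in a span, different from the two endpoints of that interval. By the Gray code, $z$ has the level of an endpoint. By the track bits, it lies on the track of an endpoint $(i,u)$. The set $H_{i\bmod4,\,v}$ contains $z$, so it contains an endpoint. It has no other member at level $i$ and none at level $i+1$. Thus the other endpoint is $(i-1,t)$ with $t\equiv\lfloor v/2\rfloor-1\pmod8$.

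For a downward link we would have $t\equiv\lfloor u/2\rfloor\pmod8$. This is impossible, because $u\equiv v\pmod4$ gives $\lfloor u/2\rfloor$ and $\lfloor v/2\rfloor$ the same parity. For an upward link, $(i,u)=x^-$ and $t\equiv\lfloor u/2\rfloor+1\pmod8$. This forces $v=u+4$, that is, $z=x$.

Finally, consider two positions in a common span. If they have the same level, their indices differ by $\pm5$ when they are the ends of an order link, and by $\pm4$ otherwise. If they are $(i,u)$ and $(i-1,t)$, then $t-\lfloor u/2\rfloor$ modulo 8 is $-1$ for the ends of an upward link, $0$ for the ends of a downward link, and $1$ for a pair $x^-,y$. So the ends of a link occur together only in its own span. ∎

We now pass to the cube of dimension $4(d+72)+1=4d+289$. A position $x$ becomes the vertex $(x,x,x,x,0)$, still denoted by $x$. A link $(x,y)$ with span $C$ has a *pad* $(x,y,x,y,0)$ and a *box* $C^4\times\{0\}$. Positions and pads are called *sites*. Let $Z$ be the set of vertices that lie in no box.

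By Lemma C.1, the sites in a box are its two or three positions and its own pad. Furthermore,
$$\text{if two sites share no box, then a vertex of }Z\text{ lies between them.}\tag{3}$$
Indeed, $(x,y,x',y',0)$ lies between $(x,y,x,y,0)$ and $(x',y',x',y',0)$, and any box containing it contains both.

### C.2 The History

Keep a counter $c_i$ for each level, initially 0. The *current* positions of level $i$ are those with indices $c_i,\dots,c_i+3$. The *current layer* consists of $Z$, the current positions, and the pads of all links with a current source. Define a recursive procedure:

> $\mathsf{move}(i)$: if $i<\ell$, call $\mathsf{move}(i+1)$ twice. Then increase $c_i$ by one and output the current layer.

Let $h$ be the sequence output by $\mathsf{move}(0)$. Whenever $c_i$ increases from $t$ to $t+1$, the neighbouring counters, where they exist, satisfy
$$c_{i-1}=\lfloor t/2\rfloor,\qquad c_{i+1}=2t+2.\tag{4}$$
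The positions $(0,1)$ and $(1,2)$ belong to every layer of $h$, and $(0,0)$ is missing from the last.

The *territory* of a track consists of its positions and the pads of the links whose target lies on it.

**Lemma C.2.** A run of $h$ from the initial position of a track visits only the territory of that track and $Z$.

*Proof.* Initial positions are current at the start, and a run that reaches $Z$ stays there. Consider the step in which $c_i$ increases from $t$ to $t+1$, and put $x=(i,t)$. Only $x$ and the pads of links with source $x$ leave the current layer.

The new layer contains $x^+$ but not $x^-$. It contains no target of a link from $x$. For the order link this is immediate. By (4), the upward targets have indices $c_{i-1}-1$ and $c_{i-1}+7$, and the downward targets have indices $c_{i+1}-2$ and $c_{i+1}-1$. Thus the box of a link with source $x$ contains no site of the new layer. By (3), a run at the pad of such a link moves to $Z$.

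Again by (3), a run at $x$ moves to $Z$ or to a site sharing a box with $x$. Two kinds of boxes remain.

- In the box of an upward link $(x^+,y)$, the site $x^+$ is present and lies between $x$ and each of the other sites. Only $x^+$ can be reached.
- In the box of a link $(x',x)$, suppose first that $x'$ is current. Then the pad is present and lies between $x$ and each of the other sites, so only the pad can be reached. Suppose now that $x'$ is not current. The link is not upward, since upward links to $x$ have sources $(i+1,2t+2)$ and $(i+1,2t+3)$, which are current by (4). So the box contains no present site.

Both $x^+$ and the pads of links with target $x$ belong to the territory of the track of $x$. ∎

### C.3 Refinements

Let $g=(X_1,\dots,X_k)$ be any refinement of $h$. Its layers are nonempty, so every partial run can be completed.

**Lemma C.3.** A vertex belonging to all layers of $h$ belongs to all layers of $g$. Moreover, Lemma C.2 holds for $g$.

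*Proof.* Let $C$ be the intersection of the layers of $h$. Then $R_g(z)=\{z\}$ for every $z\in C$. Each coordinate takes both values on $C$, since $C$ contains the position $(0,1)$ and all vertices with last bit 1.

Suppose that some coordinate is constant on a layer of $g$, and take the last such layer. By (1), every starting vertex has a run that retains this constant value to the end. This contradicts the preceding paragraph. So each coordinate takes both values on each layer, and by (1) any partial run can be completed without changing a chosen coordinate. If some $z\in C$ were missing from a layer, a run from $z$ could change a coordinate and retain the change. This contradicts $R_g(z)=\{z\}$.

For a vertex $y$ with last bit 0, let $y^*$ be its neighbour with last bit 1. All vertices $y^*$ belong to $Z$ and to all layers of both histories. We claim that, in either history, some run from a position $v$ visits $y$ if and only if some run from $v$ ends in $y$ or $y^*$. A run at $y$ either stays there or can move to $y^*$ and stay there. Conversely, if a run enters $y^*$ from a vertex $w$ with last bit 0, then $w^*\in[w,y^*]$ forces $w=y$.

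Since $R_g(v)\subseteq R_h(v)$, every vertex outside $Z$ visited by a run of $g$ from $v$ is visited by a run of $h$ from $v$. ∎

Call a position *occupied at time $s$* if some run of $g$ from the initial position of its track is there after $s$ steps. An occupied position stays occupied as long as it remains in the layers.

**Lemma C.4.** Suppose that $x$ is occupied at time $s-1$ and $x\notin X_s$.

(a) No link with source $x$ has its target in $X_s$.

(b) If $(x^+,y)$ is an upward link and $y\in X_s$, then $x^+$ is occupied at time $s$.

*Proof.* Let $y\in X_s$ be a target as in (a) or (b). By (1), the run can continue to a vertex of $[x,y]\setminus\{x\}$. This vertex lies in the box of the link, so by Lemma C.3 it belongs to the territory of the track of $x$. Neither $y$ nor the pad of the link belongs to that territory.

In (b), only $x^+$ remains. In (a), the only remaining candidate is $x^-$, when the link is upward. But $x^-\notin[x,y]$, because $x\in[x^-,y]$ and $x\ne x^-$. ∎

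### C.4 Counting the Steps

For integers $t<0$, put $\sigma_i(t)=0$. For $t\ge0$, let $\sigma_i(t)$ be the least $s$ with $\sigma_i(t-4)<s\le k$ and $(i,t)\notin X_s$, or $\infty$ if there is none. Indices of positions are still read modulo 16.

Level $i$ is *$N$-regular* if both of the following hold:

- $\sigma_i(0)<\sigma_i(1)<\dots<\sigma_i(N)$, where the last value may be infinite;
- for $0\le t\le N$, the position $(i,t)$ is occupied at all times $s\le k$ with $\sigma_i(t-4)\le s<\sigma_i(t)$.

If some level is $N$-regular, then $k\ge N$.

**Lemma C.5.** Let $1\le i\le\ell$ and $N\ge1$. If level $i-1$ is $N$-regular, then level $i$ is $(2N-1)$-regular and $\sigma_i(2N-1)$ is finite.

*Proof.* Write $\sigma=\sigma_{i-1}$ and $\tau=\sigma_i$. For $0\le u\le2N-1$ and $t=\lfloor u/2\rfloor$, we prove by induction on $u$ that:

(i) $\tau(u)\le\sigma(t)$;

(ii) $(i,u+4)$ is occupied at time $\tau(u)$;

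(iii) $\tau(u+4)\ge\sigma(t+1)$.

The position $(i,u)$ is occupied from time $\tau(u-4)$ until just before $\tau(u)$, and $\tau(u-4)\le\sigma(t-2)<\sigma(t)<\infty$. For $u<4$ this is immediate. Otherwise it follows from (i) and (ii) for $u-4$.

At time $\sigma(t)$, the occupied position $(i-1,t)$ is removed. It has a downward link to $(i,u)$, so Lemma C.4(a) gives $(i,u)\notin X_{\sigma(t)}$. This proves (i).

Next, $\tau(u)\ge\sigma(t-3)$. This is trivial for $u<4$, and otherwise follows from (iii) for $u-4$. Also $\tau(u)\le\sigma(t)<\sigma(t+1)$. By regularity, $(i-1,t+1)$ therefore belongs to every layer $X_s$ with $\tau(u)\le s<\sigma(t+1)$. It is an upward target of $(i,u+4)$. Lemma C.4(b) gives (ii), and Lemma C.4(a) then gives (iii).

It remains to show that the times increase. Suppose that $\tau(u+1)\le\tau(u)$ with $u+1\le2N-1$, and put $t'=\lfloor(u+1)/2\rfloor\ge t$. By (i) for $u$ and (iii) for $u+1$,
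$$\tau(u+1)\le\tau(u)\le\sigma(t)<\sigma(t'+1)\le\tau(u+5).$$
By (ii) for $u+1$, the position $(i,u+5)$ then belongs to $X_{\tau(u)}$. This contradicts Lemma C.4(a) for the order link from $(i,u)$. ∎

*Proof of Theorem 4.2.* No run of $h$ ends at $(0,0)$, so some layer of $g$ omits this position. By Lemma C.3, no layer of $g$ omits $(0,1)$. Thus level 0 is 1-regular.

Lemma C.5 now gives $\sigma_1(0)<\sigma_1(1)<\infty$. No layer of $g$ omits $(1,2)$, so level 1 is 2-regular. Repeated application of Lemma C.5 shows that each level $i\ge1$ is $(2^{i-1}+1)$-regular. Taking $i=\ell$ yields $k>2^{\ell-1}=2^{2^d-2}$. ∎

## Appendix D Proof of the Dichotomy

*Proof of Theorem 4.3.* Part 1 follows from Corollary 3.4, Proposition 4.1, and the irreducibility of prefixes.

For part 2, choose distinct maximal types $\Gamma_0,\Gamma_1$ and a concept name $A\in\Gamma_1\setminus\Gamma_0$. Given $d$, let $n=4d+289$, and let $f$ be a shortest refinement of the cube history in Theorem 4.2. Its length exceeds $2^{2^d-2}$. Since refinement is transitive, $f$ has no shorter refinement.

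Let $V=\{B(a_j)\mid B\in\Sigma,\ 1\le j\le n\}$. For $v\in\{0,1\}^n$, let $\hat v$ be the world that gives each $a_j$ the type $\Gamma_{v_j}$. Apply this map to the layers of $f$ to obtain a history $\hat f$ over $V$. The map preserves and reflects betweenness. By maximality of the two types, $\hat v$ is the only world on $V$ that includes $\hat v$. Hence
$$F_{\hat f}(\hat v)=\{\hat w\mid w\in R_f(v)\}.\tag{5}$$

Let $g=(X_1,\dots,X_m)$ simulate $\hat f$. Its layers are nonempty by (5). For a world $I$, let $\pi(I)\in\{0,1\}^n$ list the values of $A(a_1),\dots,A(a_n)$. We claim that $\pi(g)=(\pi(X_1),\dots,\pi(X_m))$ refines $f$.

Each step of $\pi(g)$ lifts to a step of $g$. To see this, let $w\in\mathsf{inc}(\pi(X_s),\pi(I))$, and choose $K\in X_s$ with $\pi(K)=w$. By (1), there is $J\in\mathsf{inc}(X_s,I)\cap[I,K]$. Then $\pi(J)$ lies in $\pi(X_s)\cap[\pi(I),w]$, so $\pi(J)=w$.

Thus every run of $\pi(g)$ from $v$ lifts to a run of $g$ from a world extending $\hat v$. By Proposition 3.2 and (5), the run of $\pi(g)$ ends in $R_f(v)$. This proves the claim, so $g$ is at least as long as $f$. Therefore $\hat f$ is irreducible.

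Its prefixes give irreducible histories of every length $k\le2^{2^d-2}$ on $|\Sigma|(4d+289)$ atoms. So $O(\log\log k)$ atoms suffice.

Conversely, the prefixes of an irreducible history over $V$ induce pairwise distinct relations on $W_V$. If two of them induced the same relation, the updates between them could be deleted. There are at most $2^{4^{|V|}}$ such relations, so $k<2^{4^{|V|}}$ and $|V|=\Omega(\log\log k)$. ∎
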